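# Identifying Cooperative Game Abstractions from Random Teams

Claude

*Autonomous unpublished manuscript*

## Abstract

How many teams must we observe before we can predict the performance of every team? Can individual rewards be computed any sooner? Yan, Kroer and Peysakhovich showed that a game with interactions of order at most $k$ is identified by *all* teams of $k$ different sizes. For every fixed $k$, we determine the exact number of *random* teams needed. There are two evident obstructions: fewer observations than parameters, and a group of $k$ players who have never played together. We prove that, with high probability, the game is identified at the first observation at which both are gone. This holds for every single team size from $k$ to $n/2$ and for a broad class of mixtures of sizes. It extends Luh's recent theorem for uniformly random coalitions, and it answers a question of Grosu, Person and Szabó on the rank of random inclusion matrices. We also show that the vector of Shapley Values is identified no earlier than the whole game.

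## 1 Introduction

Imagine an analyst who watches teams drawn from a pool of $n$ players and records how each one performs. The analyst wants to predict unseen teams and to divide credit among the players. The cooperative game abstraction (CGA) of Yan, Kroer and Peysakhovich [20] serves both purposes. A CGA of order $k$ has one weight for each nonempty group of at most $k$ players, and a team is worth the sum of the weights of the groups it contains.

The main identification theorem of [20] says that these $d_k=\sum_{j=1}^k\binom nj$ weights are determined by the values of all teams of any $k$ sizes in $[k,n-1]$. It leaves two difficulties.

1. It asks for $\binom ns$ observations of each size $s$. This can be exponential in $n$, although there are only $O(n^k)$ unknowns.
2. An analyst seldom chooses the teams, and the theorem does not say when a random record is sufficient.

We address both by drawing teams at random, one at a time, and finding the moment of identification.

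**Our Contribution:** For every fixed order, we prove the following with high probability.

(i) For the size distributions of Definition 4, identification occurs exactly at the maximum of the number of parameters and the time at which every $k$ players have shared a team (Theorem 1).

(ii) For *every* choice of sizes allowed in [20], $O(n^k\log n)$ random teams can replace the complete lists. If all sizes lie in $[2\log n,\,n-2\log n]$, then exactly $d_k$ random teams suffice, which no design can beat (Corollary 2).

(iii) When the number of parameters is the binding obstruction, identification is all or nothing. One observation before the whole game is identified, any given nonzero linear statistic is still unidentified (Theorem 2).

## 2 Related Work

Earlier sharp results concern complete lists of teams, uniformly random coalitions, or additive games. Our goal is a sharp result for every fixed order with prescribed team sizes.

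**Complete Lists of Teams:** Gottlieb [7] and Kantor [9] computed the rank for one team size. Bernasconi and Egidi [4] computed it for any collection of sizes; see also Venkitesh [18]. These results settle which complete lists identify a game. We ask how small a random part of the lists can be.

**Uniformly Random Coalitions:** Eskenazis, Ivanisvili and Streck [5] showed that $O(n^k\log n)$ uniform points of the Boolean cube determine a polynomial of degree $k$. Abbe, Shpilka and Wigderson [1] proved linear independence of the evaluations up to $O(n^{k-1}\log n)$ below the dimension. The closest work is that of Luh [13]. Answering a question of Baldi and Vershynin, he proved that exactly as many uniform points as the dimension suffice. Uniform coalitions contain about half of the players, so coverage is never an obstruction there. Luh's high-probability conclusion is the case $q=1/2$ of Corollary 3. Our theorem also treats fixed sizes, small teams, and the transition between the two obstructions.

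**Random Teams of One Size:** For $k=1$, Ferber, Kwan and Sauermann [6] showed that $n$ random teams of size $s$ suffice when $(1+\varepsilon)\log n\le s\le n/2$. This is a sparse analogue of Komlós's theorem [10]. Also for $k=1$, Vojnović and Wang [19] found the sharp threshold for fixed $s$, and bounds within a constant factor for growing $s$. For general fixed $k<s$, Grosu, Person and Szabó [8] showed that observing each team with probability $O(\log^2 n/n^{s-k})$ gives full rank, and asked for the precise threshold. Corollary 1 determines it.

**Computing the Shapley Value:** Uribarri and Matakos [17] showed that exact Shapley Values of an order $k$ game cost $\Theta(n^{\lceil k/2\rceil})$ *chosen* coalitions. We show that random teams offer no such saving.

**Proof Techniques:** We use several ideas from earlier work.

- Deleting one row after excluding short row dependencies follows [6].
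- Luh [13] counts dependencies modulo 2, eliminates structured kernel vectors one subspace at a time, and applies the anti-concentration theorem of [14]. We use all three steps.
- Generating a set of fixed size from pairs and coins follows Kwan, Sudakov and Tran [11].
- The splitting of variables in Lemma 6 is modeled on Ben-Eliezer, Hod and Lovett [3].
- The counting of supports and the averaging argument in Propositions 1 and 2 are in the spirit of Linial and Meshulam [12] and Meshulam and Wallach [15].

The new work lies in estimates that hold uniformly in the team size and are precise enough to give a hitting time.

## 3 Cooperative Game Theory Preliminaries

Let $A=\{1,\dots,n\}$. For $S,T\subseteq A$, put $u_S(T)=1$ if $S\subseteq T$ and $u_S(T)=0$ otherwise. Logarithms are natural, and "whp" means with probability tending to one as $n\to\infty$.

**Definition 1.** A **game** is a function $v:2^A\to\mathbb R$. Its **weights** are the coefficients in the unique expansion $v=\sum_S\omega_Su_S$. It has **degree** at most $k$ if $\omega_S=0$ for $|S|>k$. If also $\omega_\emptyset=0$, it is a **CGA of order $k$**.

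**Definition 2.** The **Shapley Value** [16] of player $i$ is $\varphi_i(v)=\sum_{S\ni i}\omega_S/|S|$.

We rely on three known facts about teams of one size. The last two are proved in the appendix for completeness.

**Fact 1** ([7, 9]). *Let $j\le t\le |U|-j$. The games $u_S$ with $S\subseteq U$ and $|S|=j$ are linearly independent on the $t$-subsets of $U$.*

**Fact 2** (see [2]). *Let $j\le t\le |U|-j$. If a game of degree at most $j$ is nonzero on some $t$-subset of $U$, then it is nonzero on at least $\binom{|U|-2j}{t-j}$ of them.*

**Fact 3.** *Let $1\le j\le t\le n-j$. If a game $f$ of degree at most $j$ vanishes on all $t$-sets, then $f(T)=(|T|-t)g(T)$ for a game $g$ of degree at most $j-1$.*

## 4 Cooperative Game Abstractions from Random Teams

### 4.1 Motivation

On teams of size $t\ge k$, every $S$ with $|S|\le k$ satisfies

$$u_S=\binom{t-|S|}{k-|S|}^{-1}\sum_{K\supseteq S,\ |K|=k}u_K. \tag{1}$$

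By Fact 1, for $k\le t\le n-k$ the games $u_K$ with $|K|=k$ therefore form a basis for the restrictions to $t$-sets of games of degree at most $k$. With one team size, the coefficients in this basis are all that can be learned. Further sizes separate further orders, and the following spaces cover these situations together.

**Definition 3.** For $k\ge1$ and $1\le r\le k+1$, let
$$V=V_{k,r}=\operatorname{span}\{u_S:\ k-r<|S|\le k\},\qquad D=\dim V,\qquad N=\binom nk.$$

Thus $r=1$ is the model for one team size, $r=k$ gives all CGAs of order $k$, and $r=k+1$ gives all games of degree at most $k$.

### 4.2 Learning a CGA

Fix $k$, $r$ and $\gamma\in(0,1)$. Teams $T_1,T_2,\dots$ are drawn independently. Each receives a size from a distribution $\nu=\nu_n$ and is then uniform among the sets of that size.

**Definition 4.** Let $\nu$ be supported on $[k,n-k]$, and let $s$ be the least value of $\min\{t,n-t\}$ on its support. We call $\nu$ **admissible** if:

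1. any $r-1$ sizes have total probability at most $1-\gamma$; and
2. either $s\ge\log^2n$ (**large teams**), or $s<\log^2n$ and all sizes lie in $[s,s/\gamma]$ (**small teams**).

For $r=1$, every single size between $k$ and $n/2$ is admissible.

**Definition 5.** A list of teams **identifies** $V$ if any two games in $V$ that agree on the list are equal. It identifies a linear map $\lambda$ on $V$ if any two such games have the same image under $\lambda$. Let $\tau_{\rm id}$ be the least $m$ for which $T_1,\dots,T_m$ identify $V$. Let $\tau_{\rm cov}$ be the least $m$ for which every $k$-set is **covered**, meaning contained in one of $T_1,\dots,T_m$.

We always have $\tau_{\rm id}\ge D$. We also have $\tau_{\rm id}\ge\tau_{\rm cov}$, because $u_K$ vanishes on the data while $K$ is uncovered.

**Theorem 1 (Sufficiency for Identification).** *For every sequence of admissible distributions, whp*
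$$\tau_{\rm id}=\max\{D,\tau_{\rm cov}\}.$$
*For large teams, $\Pr[\tau_{\rm id}\ne D]\le s^{-1/2+o(1)}$.*

**Theorem 2 (Necessity for Identification).** *For every sequence of admissible distributions and every deterministic sequence of nonzero linear functionals $\lambda$ on $V$,*
$$\Pr[\tau_{\rm cov}<D\text{ and }T_1,\dots,T_{D-1}\text{ identify }\lambda]\to0.$$

Neither condition of Definition 4 can simply be dropped.

- If only the sizes $t_1,\dots,t_{r-1}$ occur, the game $\prod_{j=0}^{k-r}(|T|-j)\prod_i(|T|-t_i)$ lies in $V$ and is never detected.
- If $k=r=2$ and the sizes $2$ and $\lfloor n/2\rfloor$ are equally likely, then whp $\tau_{\rm cov}=O(\log n)$ while the first $D$ teams contain a repetition.

To turn Theorem 1 into sample sizes, let $p=\mathbb E\binom{|T_1|}k/N$ be the probability that one team covers a given $k$-set.

**Fact 4.** *For small teams and fixed real $x$, $\Pr[\tau_{\rm cov}\le(\log N+x)/p]\to\exp(-e^{-x})$.*

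**Corollary 1 (One Size).** *Let $r=1$ and let all teams have size $s=s(n)\in[k,n/2]$. Then whp*
$$\tau_{\rm id}=(1+o(1))\binom nk\max\left\{1,\ \frac{k\log n}{\binom sk}\right\},$$
*and whp $\tau_{\rm id}=N$ if $\binom sk-\log N\to\infty$.*

*For fixed $s>k$, suppose instead that each $s$-set is observed independently with probability $(\log N+x)/\binom{n-k}{s-k}$. Then the inclusion matrix of the observed sets against the $k$-sets has real rank $N$ with probability tending to $\exp(-e^{-x})$.*

For example, pairwise interactions in teams of five require $(1+o(1))\,n^2\log n/10$ random lineups. The next statement covers all the sizes allowed in [20], with no admissibility assumption.

**Corollary 2 (Arbitrary Sizes).** *Let $s_1,\dots,s_k$ be distinct sizes with $j\le s_j\le n-j$. For each $j$, draw uniform teams of size $s_j$, and stop as soon as both of the following hold:*

- *at least $\binom nj$ teams have been drawn;*
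- *every $j$-set is contained in one of them (if $s_j\le n/2$), or is disjoint from one of them (if $s_j>n/2$).*

*Whp these teams identify every CGA of order $k$, and there are $O(n^k\log n)$ of them. If all sizes lie in $[2\log n,\,n-2\log n]$, whp there are exactly $d_k$.*

Any $k$ distinct sizes in $[k,n-1]$, listed in decreasing order, satisfy this hypothesis.

**Corollary 3 (Independent Membership).** *Suppose each player joins each team independently with probability $q$, where $2\log^2n\le qn\le n-2\log^2n$. Then whp $\tau_{\rm id}=D$.*

## 5 Exact Shapley Values

The Shapley Values are only $n$ numbers, and chosen coalitions can recover them without recovering the game [17]. Random teams behave differently.

**Corollary 4.** *For admissible distributions, whp the least $m$ for which $T_1,\dots,T_m$ identify $(\varphi_1,\dots,\varphi_n)$ on $V$ is $\max\{D,\tau_{\rm cov}\}$.*

## 6 Conclusion

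In the models studied here, two counts decide identification with high probability: the number of observations, and the number of $k$-sets not yet covered. The same counts decide whether the Shapley Values are identified. Our results assume a fixed order and exact observations. We do not treat growing $k$, or the condition number at the moment of identification.

## 7 Broader Impact

These results can help an analyst recognize when a record of team performances cannot support individual rewards. They assume that teams of equal size are equally likely. Real teams are often selected with bias, and identification alone guarantees neither robustness to noise nor fairness.

## References

[1] E. Abbe, A. Shpilka, A. Wigderson. Reed–Muller codes for random erasures and errors. *IEEE Trans. Inform. Theory*, 2015.

[2] P. Amireddy, A. R. Behera, M. Paraashar, S. Srinivasan, M. Sudan. Low degree local correction over the Boolean cube. *SODA*, 2025.

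[3] I. Ben-Eliezer, R. Hod, S. Lovett. Random low-degree polynomials are hard to approximate. *Comput. Complexity*, 2012.

[4] A. Bernasconi, L. Egidi. Hilbert function and complexity lower bounds for symmetric Boolean functions. *Inform. and Comput.*, 1999.

[5] A. Eskenazis, P. Ivanisvili, L. Streck. Low-degree learning and the metric entropy of polynomials. *Discrete Analysis*, 2023.

[6] A. Ferber, M. Kwan, L. Sauermann. Singularity of sparse random matrices: simple proofs. *Combin. Probab. Comput.*, 2022.

[7] D. H. Gottlieb. A certain class of incidence matrices. *Proc. Amer. Math. Soc.*, 1966.

[8] C. Grosu, Y. Person, T. Szabó. On the rank of higher inclusion matrices. arXiv:1306.2197.

[9] W. M. Kantor. On incidence matrices of finite projective and affine spaces. *Math. Z.*, 1972.

[10] J. Komlós. On the determinant of (0,1) matrices. *Studia Sci. Math. Hungar.*, 1967.

[11] M. Kwan, B. Sudakov, T. Tran. Anticoncentration for subgraph statistics. *J. London Math. Soc.*, 2019.

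[12] N. Linial, R. Meshulam. Homological connectivity of random 2-complexes. *Combinatorica*, 2006.

[13] K. Luh. Linear independence of random Boolean tensor powers at the dimension threshold. arXiv:2609.23858.

[14] R. Meka, O. Nguyen, V. Vu. Anti-concentration for polynomials of independent random variables. *Theory of Computing*, 2016.

[15] R. Meshulam, N. Wallach. Homological connectivity of random $k$-dimensional complexes. *Random Structures Algorithms*, 2009.

[16] L. S. Shapley. A value for $n$-person games. *Contributions to the Theory of Games II*, 1953.

[17] G. Uribarri, A. Matakos. The price of exact Shapley values: lower bounds by interaction order, deterministic rules, and ArraySHAP. arXiv:2612.00325.

[18] S. Venkitesh. Covering symmetric sets of the Boolean cube by affine hyperplanes. arXiv:2107.10385.

[19] M. Vojnović, Y. Wang. On maximum likelihood estimation in the $\beta$-model for random hypergraphs. arXiv:2610.34443.

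[20] T. Yan, C. Kroer, A. Peysakhovich. Evaluating and rewarding teamwork using cooperative game abstractions. arXiv:2006.09538.

## A Appendix

### A.1 Identification Theorem Proofs

Throughout, $n$ is large, so $N\le D\le2N$. The positive constants $c,C$ depend only on $k$ and $\gamma$ and may change from line to line. By passing to subsequences, we may assume that teams are large for all $n$ or small for all $n$.

Let $T$ denote a fresh random team, and put
$$W_m=\{f\in V: f(T_1)=\dots=f(T_m)=0\},\qquad \beta(f)=\Pr[f(T)\ne0].$$
Identification at time $m$ means $W_m=0$. Put $\xi=\log\log\log n$ and
$$m_0=\begin{cases}D-1&\text{for large teams,}\\ \max\{D-1,\lfloor(\log N-\xi)/p\rfloor\}&\text{for small teams.}\end{cases}$$
By Fact 4, whp
$$m_0\le\max\{D-1,\tau_{\rm cov}\}. \tag{2}$$
For small teams and distinct $k$-sets $K,K'$, we have
$$1/N\le p\le(s/\gamma)^k/N,\qquad \Pr[K\cup K'\subseteq T]\le ps/(\gamma n). \tag{3}$$

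We divide the games in $V$ into three classes. Proposition 1 handles games that are rarely nonzero. Proposition 2 handles the remaining games that are close to having lower degree. Proposition 3 handles all others. The first two use the following lemma, a variant of [13, Lemma 7.3].

**Lemma 1.** *Let $E\subseteq V$ be a fixed subspace of dimension at most $d$, and suppose $\mu=m\beta\ge2d>0$. The probability that $E\cap W_m$ contains a game with $\beta(f)\ge\beta$ is at most*
$$e^{-\mu}(e\mu/d)^d\le e^{-\mu/8}.$$

*Proof.* We may assume $\beta\le1$. Call step $i$ a success if $\dim(E\cap W_i)<\dim(E\cap W_{i-1})$, or if $E\cap W_{i-1}$ contains no game with $\beta(f)\ge\beta$. Given the past, each step succeeds with probability at least $\beta$. On the event in question there are fewer than $d$ successes. Its probability is thus at most $\Pr[\mathrm{Bin}(m,\beta)<d]$, and Chernoff's bound applies. ∎

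#### Games that are rarely nonzero

For a game $f$ of degree at most $k$ and a size $t\in[k,n-k]$, we use the following notation.

- $\beta_t(f)$ is the fraction of $t$-sets on which $f$ is nonzero.
- $F_t(f)$ is the family of $k$-sets $K$ with a nonzero coefficient when $f$ is expanded on $t$-sets in the basis $(u_K)$.
- $G_t(f)=F_t(f)$ if $t\le n/2$. Otherwise $G_t(f)=F_{n-t}(\bar f)$, where $\bar f(T)=f(A\setminus T)$ also has degree at most $k$.
- $H(f)$ is the family of $k$-sets that contain some $S$ with $\omega_S\ne0$.

**Lemma 2.** *There is a constant $c_1\in(0,1]$ such that*
$$\beta_t(f)\ge c_1\min\{1,\ \min(t,n-t)\,|G_t(f)|/N\}.$$

*Proof.* By complementation, assume $t\le n/2$, and put $g=|F_t(f)|/N$. Generate a uniform $t$-set as a random half of a uniform $2t$-set $U$. We can generate $U$ by taking the union of $\lfloor2t/k\rfloor$ independent uniform $k$-sets and adding random players. Hence $U$ contains a member of $F_t(f)$ with probability at least
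$$1-(1-g)^{\lfloor2t/k\rfloor}\ge c\min\{1,tg\}.$$
In that case $f$ is nonzero on some $t$-subset of $U$, by Fact 1. By Fact 2, the fraction of such subsets is at least $\binom{2t-2k}{t-k}/\binom{2t}t\ge(2k)^{-2k}$. ∎

**Lemma 3.** *For $f\in V$ and distinct $t_1,\dots,t_r\in[k,n-k]$,*
$$|H(f)|\le\binom{2k}k\sum_i|F_{t_i}(f)|.$$
*In particular, if $f$ vanishes on all teams of these sizes, then $f=0$.*

*Proof.* Let $F=\bigcup_iF_{t_i}(f)$ and $\sigma_j(K)=\sum_{S\subseteq K,\,|S|=j}\omega_S$. By (1), the coefficient of $u_K$ on $t$-sets is
$$\binom tk^{-1}\sum_{j=k-r+1}^k\sigma_j(K)\binom kj^{-1}\binom tj.$$
The sum is a polynomial in $t$ of degree at most $k$, and it vanishes at the $k-r+1$ points $0,\dots,k-r$. If $K\notin F$, it has $r$ further roots, so every $\sigma_j(K)$ is zero.

Now suppose a $2k$-set $U$ contains no member of $F$. Applying Fact 1 with $t=k$ to each order $j$ shows that all weights inside $U$ vanish. For a uniform $2k$-set $U$, it follows that
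$$\frac{|H(f)|}N\le\Pr[U\text{ contains a member of }H(f)]\le\Pr[U\text{ contains a member of }F]\le\binom{2k}k\frac{|F|}N.\qquad∎$$

From now on, let $c_0=\gamma c_1/2$.

**Lemma 4.** *If $f\in V$ and $\beta(f)<c_0$, there are distinct $t_1,\dots,t_r$ in the support of $\nu$ with*
$$\beta(f)\ge\frac{c_0s}{rN}\sum_i|G_{t_i}(f)|.$$

*Proof.* By Markov's inequality, the sizes $t$ with $\beta_t(f)\le2\beta(f)/\gamma$ have probability at least $1-\gamma/2$. By admissibility, at least $r$ of them lie in the support. Each has $\beta_t(f)<c_1$, so Lemma 2 gives $c_0s|G_t(f)|/N\le\beta(f)$. Sum over $r$ such sizes. ∎

**Proposition 1.** *Whp every $f\in W_{m_0}$ with $\beta(f)<c_0$ is a linear combination of the games $u_K$ for $k$-sets $K$ uncovered at time $m_0$. For large teams, with probability at least $1-e^{-cs}$ the only such $f$ is $0$.*

*Proof.* **Large teams.** For $f\ne0$, take the sizes from Lemma 4 and put $w=\sum_i|G_{t_i}(f)|$. By Lemma 3, $w\ge1$. For a given $w$, there are at most $n^r(rN)^w\le e^{Cw\log n}$ choices of sizes $t_i$ and families $G_i$ of total size $w$.

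For each choice, the games in $V$ with $G_{t_i}(f)\subseteq G_i$ for all $i$ form a subspace. Its dimension is at most $w$, again by Lemma 3. Lemma 1 applies with $\mu\ge csw$. Since $s\ge\log^2n$, the total probability is at most
$$\sum_{w\ge1}e^{Cw\log n-csw}\le e^{-cs/2}.$$

**Small teams.** Write $H=H(f)$ and $w=|H|$. Lemmas 3 and 4 give
$$\beta(f)\ge csw/N. \tag{4}$$
Let $\theta=(\log n)^{-2k-2}$. Call a set $J$ with $0\le|J|<k$ *popular* if at least $\theta\binom{n-|J|}{k-|J|}$ members of $H$ contain it. Call a member of $H$ *light* if it contains no popular set, and let $\ell$ be the number of light members.

Any $J$ with $|J|<k$ and $\omega_J\ne0$ is popular. Consequently, if a team contains exactly one member $K$ of $H$, and $K$ is light, then $f$ takes the value $\omega_K\ne0$ on that team.

Fix a light $K$ and condition on $K\subseteq T$. Group the other members of $H$ by their intersection $J$ with $K$. The expected number of them inside $T$ is at most
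$$\sum_{J\subsetneq K}\theta n^{k-|J|}\left(\frac s{\gamma n}\right)^{k-|J|}\le2^k\theta(s/\gamma)^k=:\varepsilon=O(\log^{-2}n).$$
Therefore
$$\beta(f)\ge\Pr[T\text{ contains exactly one member of }H\text{, and it is light}]\ge(1-\varepsilon)\ell p. \tag{5}$$

*Case $w\ge\sqrt n$.* We count the families $H$ with given $w$ and $\ell$. Double counting gives
$$\sum_{J\text{ popular}}\binom{n-|J|}{k-|J|}\le2^kw/\theta.$$
We specify $H$ in three stages.

- Each term of this sum is at least $n-k+1$. So there are at most $Cw/(\theta n)$ popular sets, and they can be chosen in $e^{o(w)}$ ways.
- At most $2^kw/\theta$ of the $k$-sets contain a popular set. So the members that are not light can be chosen in at most $(e2^k/\theta)^w$ ways.
- The light members can be chosen in at most $N^\ell/\ell!\le(N/w)^\ell e^w$ ways.

As $w\ge N^{1/(2k)}$, the number of families is at most
$$\exp\left(\left(1-\tfrac1{2k}\right)\ell\log N+Cw\log\log n\right). \tag{6}$$

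Let $\mu$ be $m_0$ times the larger of the lower bounds in (4) and (5). We have $pm_0\ge(1-o(1))\log N$. Using (3) and $m_0\ge N/2$, we also have
$$sm_0/N\ge c\max\{s,\ s^{1-k}\log n\}\ge c(\log n)^{1/k}.$$
Hence
$$\mu\ge(1-o(1))\,\ell\log N\qquad\text{and}\qquad\mu\ge cw(\log n)^{1/k}.$$
It follows that (6) is at most $e^{(1-1/(2k)+o(1))\mu}$, uniformly in $w$ and $\ell$.

For each $H$, the games with $H(f)\subseteq H$ form a subspace of dimension at most $2^kw=o(\mu)$. By Lemma 1, the probability that $W_{m_0}$ contains a game with $H(f)=H$ and $\beta(f)<c_0$ is at most $e^{-(1-o(1))\mu}$. Each pair $(w,\ell)$ thus contributes at most $e^{-\mu/(3k)}\le e^{-w}$. The sum over $w\ge\sqrt n$ and $0\le\ell\le w$ is $o(1)$.

*Case $w<\sqrt n$.* Since $\theta(n-k+1)>\sqrt n$, no set is popular. All members of $H$ are light, and $f=\sum_{K\in H}\omega_Ku_K$.

Suppose $f\in W_{m_0}$ and some member of $H$ is covered at time $m_0$. Then none of the first $m_0$ teams contains exactly one member of $H$, and one of them contains at least two. Choose the index of that team, two $k$-sets inside it, and the other $w-2$ members of $H$. Then apply (5) to the other $m_0-1$ teams. With
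$$\Lambda=Ne^{-(1-\varepsilon)p(m_0-1)}\le2e^\xi=2\log\log n,$$
the total probability is at most
$$m_0(s/\gamma)^{2k}\sum_{w\ge2}\frac{N^{w-2}}{(w-2)!}\left(\frac\Lambda N\right)^w=\frac{m_0(s/\gamma)^{2k}\Lambda^2e^\Lambda}{N^2}.$$
This is $o(1)$, because $m_0=O(N\log N)$ and $s<\log^2n$. ∎

#### Games close to lower degree

For tuples $a=(a_1,\dots,a_k)$ and $b=(b_1,\dots,b_k)$ consisting of $2k$ distinct players, put
$$\Delta_f(a,b)=\sum_{I\subseteq[k]}(-1)^{|I|}\,\omega_{\{b_i:\,i\in I\}\cup\{a_i:\,i\notin I\}}.$$
Call $f$ **generic** if $\Delta_f(a,b)\ne0$ for at least a fraction $\alpha$ of all such $(a,b)$. The constant $\alpha$ is fixed by the next proposition.

**Proposition 2.** *If $\alpha>0$ is a sufficiently small constant, then with probability at least $1-e^{-cN}$ every $f\in W_{D-1}$ with $\beta(f)\ge c_0$ is generic.*

*Proof.* Let $\eta=k!\,\alpha$, and suppose $f$ is not generic. By averaging, there are a tuple $b$ and a family $Y$ of at most $\eta N$ sets of size $k$ such that $f$ lies in
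$$E_{b,Y}=\{g\in V:\ \Delta_g(a,b)=0\text{ for all }a\text{ disjoint from }b\text{ with }\{a_1,\dots,a_k\}\notin Y\}.$$
A game in this subspace is determined by its weights of order below $k$, its weights on $k$-sets meeting $b$, and its weights on $Y$. The dimension is thus at most $\eta N+O(n^{k-1})\le2\eta N$.

There are at most $n^k(e/\eta)^{\eta N}$ pairs $(b,Y)$. For small $\eta$, Lemma 1 applies with $\mu=c_0(D-1)\ge c_0N/2$. The total probability is at most $n^k(e/\eta)^{\eta N}e^{-c_0N/16}\le e^{-cN}$. ∎

#### Generic games

In this part we assume $s\to\infty$. We use the following consequence of [14, Theorem 1.6].

> Fix $k$. If a real multilinear polynomial of degree $k$ has nonzero coefficients on $R$ pairwise disjoint monomials of degree $k$, then it vanishes at a uniform point of the Boolean cube with probability at most $R^{-1/2+o(1)}$ as $R\to\infty$.

We also use the **pairing** construction. If $h\le\min\{t,|U|-t\}$, a uniform $t$-subset of $U$ can be generated as follows. Choose $h$ disjoint ordered pairs uniformly at random, and choose $t-h$ further random elements outside the pairs. Then add one element of each pair, using $h$ independent fair coins.

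**Lemma 5.** *Every generic $f$ satisfies $\Pr[f(T)=0]\le\rho$, where $\rho=s^{-1/2+o(1)}$ does not depend on $f$.*

*Proof.* Condition on $|T|$, put $h=\lfloor s/k\rfloor$, and generate $T$ with $hk$ pairs. Given everything but the coins, $f(T)$ is a multilinear polynomial of degree at most $k$ in the coins. The coefficient of a product of $k$ coins is the value of $\Delta_f$ on the corresponding pairs.

Split the pairs into $h$ blocks of $k$, and let $R$ count the blocks on which $\Delta_f\ne0$. Then $\mathbb ER\ge\alpha h$. Two blocks are distributed as independent uniform blocks conditioned on being disjoint, an event of probability $1-O(1/n)$. Thus $\operatorname{Var}R\le h+O(h^2/n)=O(h)$.

By Chebyshev's inequality, $R\ge\alpha h/2$ except with probability $O(1/s)$. The quoted theorem finishes the proof. ∎

Next we exclude short dependencies among the teams. Let $X(T)=(u_K(T))_{|K|=k}\in\mathbb F_2^N$, and put
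$$Q_j=\max_{z\in\mathbb F_2^N}\Pr[X(T_1)+\dots+X(T_j)=z].$$
Conditioning on the last team shows that $Q_j$ is nonincreasing in $j$.

**Lemma 6.** *There is a constant $\delta>0$ such that $\sum_{1\le j\le\delta N}\binom DjQ_j=O(1/s)$.*

*Proof.* Steps 1–3 prove that
$$Q_j\le e^{-csj}+e^{-cN}\qquad\text{for all }j\ge1. \tag{7}$$
Fix disjoint sets $A_1,\dots,A_k$ of size $n'=\lfloor n/k\rfloor$, and put $h=\lfloor s/(8k)\rfloor\le n'/8$. Let $x^i\in\mathbb F_2^{n'}$ be the indicator vector of $T\cap A_i$. The coordinates of $X(T)$ with one player in each $A_i$ form the tensor $x^1\otimes\dots\otimes x^k$.

Call $T$ *balanced* if $h\le|T\cap A_i|\le n'-h$ for all $i$. Given $|T|$, both $|T\cap A_i|$ and $|A_i\setminus T|$ are hypergeometric with mean at least $s/(2k)$. By Chernoff's bound, $T$ is balanced except with probability $e^{-cs}$. In Steps 1 and 2 we condition on balanced values of the counts $|T\cap A_i|$. The $x^i$ are then independent, and each can be generated with $h$ pairs.

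*Step 1: one factor.* Let $L\subseteq\mathbb F_2^{n'}$ be a subspace with $\dim L\le n'/4$, and expose the pairs $(a_l,b_l)$ of $x^i$ in order. The span of $L$, the earlier vectors $e_{a}+e_{b}$, and $e_{a_l}$ has dimension at most $3n'/8$. It therefore contains at most $3n'/8$ unit vectors. The player $b_l$ is uniform among at least $3n'/4$ players. So with conditional probability at least $1/2$, the vector $e_{a_l}+e_{b_l}$ increases the rank modulo $L$.

By Hoeffding's inequality,
$$\Pr[\text{the vectors }e_{a_l}+e_{b_l}\text{ have rank below }h/4\text{ modulo }L]\le e^{-h/8}. \tag{8}$$
Tossing the coins makes $x^i$ uniform on a coset of the span of these vectors. Hence
$$\Pr[x^i\in L]\le e^{-h/8}+2^{-h/4}\le2e^{-h/8}. \tag{9}$$

*Step 2: several factors.* We claim that for $0\le i\le k$, every subspace $Z\subseteq(\mathbb F_2^{n'})^{\otimes i}$ with $\dim Z<(n'/4)^i$ satisfies
$$\Pr[x^1\otimes\dots\otimes x^i\in Z]\le2ie^{-h/8}.$$
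For $i=0$ we have $Z=0$, and the empty product is $1$, so the claim holds.

For $i\ge1$, put $Z_y=\{x:y\otimes x\in Z\}$, and call $y$ *bad* if $\dim Z_y>n'/4$. For linearly independent tensors $y$, the spaces $y\otimes Z_y$ form a direct sum inside $Z$. The bad tensors therefore span a space of dimension below $(n'/4)^{i-1}$. By induction,
$$\Pr[x^1\otimes\dots\otimes x^{i-1}\text{ is bad}]\le2(i-1)e^{-h/8}. \tag{10}$$
If this tensor $y$ is not bad, apply (9) with $L=Z_y$. This proves the claim.

*Step 3: several teams.* Let $j\le j_0=\lceil(n'/4)^k/h\rceil$. Expose $T_1,\dots,T_j$ in order, but for each balanced team withhold the $h$ coins used in $A_k$. These coins change the team's tensor by the vectors $y\otimes(e_{a_l}+e_{b_l})$, where $y=x^1\otimes\dots\otimes x^{k-1}$.

Let $Z$ be the span of all such vectors exposed so far. Before each team, $\dim Z\le(j_0-1)h<(n'/4)^k$. The rank of the new vectors modulo $Z$ equals the rank of the vectors $e_{a_l}+e_{b_l}$ modulo $Z_y$. By (8) and (10), each team raises $\dim Z$ by at least $h/4$, except with conditional probability $e^{-cs}$.

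So the final dimension is at least $jh/8$, except with probability $2^je^{-csj/2}$. When the withheld coins are tossed, the sum of the tensors is uniform on a coset of $Z$. Thus
$$Q_j\le2^je^{-csj/2}+2^{-jh/8}\qquad(j\le j_0).$$
Since $s\to\infty$, $sj_0\ge cN$, and $Q_j$ is nonincreasing, (7) follows after decreasing $c$.

*Step 4: few small teams.* For small teams and $j\le N/s^{2k}$, we prove
$$Q_j\le\left(C(j/N)^3\right)^j. \tag{11}$$
In characteristic two, $Q_j^2\le\Pr[X(T_1)+\dots+X(T_{2j})=0]$. If this sum is zero, every covered $k$-set is covered at least twice. So at least half of the incidences $K\subseteq T_i$ involve a set $K$ covered by an earlier team.

Call a team *crowded* if at least a quarter of its $k$-subsets were covered earlier. The crowded teams then account for at least a quarter of all incidences. The ratio of any two of the numbers $\binom{|T_i|}k$ is at least $\kappa=(\gamma/k)^k$. Hence at least $\kappa j/2$ teams are crowded.

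Before each team, the fraction of $k$-sets already covered is at most
$$g=2j(s/\gamma)^k/N\le C(j/N)^{1/2}=o(1).$$
Put $R=\lceil24/\kappa\rceil$, and choose $R$ disjoint random $k$-subsets of the next team, one after another. If that team is crowded, all $R$ were covered earlier with probability at least $(1/4-Rk^2/s)^R\ge5^{-R}$. Without conditioning on that team, they are uniform disjoint $k$-subsets of $A$, so all were covered earlier with probability at most $(2g)^R$.

Given the past, a team is therefore crowded with probability at most $(10g)^R$. It follows that
$$Q_j^2\le2^{2j}(10g)^{R\kappa j/2}\le2^{2j}(10g)^{12j},$$
which gives (11).

*Step 5: summation.* We use $\binom Dj\le(2eN/j)^j$. The terms covered by Step 4 sum to at most $\sum_{j\ge1}(Cs^{-4k})^j=O(1/s)$.

For every other term, either $s\ge\log^2n$ or $j>N/s^{2k}$, and so $\binom Dj\le e^{o(s)j}$. By (7), these terms sum to at most
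$$\sum_{j\ge1}e^{-csj/2}+(2e/\delta)^{\delta N}e^{-cN}.$$
This is $O(1/s)$ if $\delta$ is small enough. ∎

We now regard a game as its vector of weights. The *row* of a team $T$ is $(u_S(T))_{k-r<|S|\le k}\in\mathbb Z^D$.

**Proposition 3.** *Suppose $s\to\infty$. Let $M$ be the $D\times D$ matrix formed either by the rows of $T_1,\dots,T_D$, or by a fixed nonzero $z\in\mathbb Z^D$ and the rows of $T_1,\dots,T_{D-1}$. The probability that $\ker M$ contains a generic game is at most $s^{-1/2+o(1)}$.*

*Proof.* If $z$ is present, scale it so that its entries have no common factor, and let $\bar z$ be its order $k$ part modulo 2. By Lemma 6, outside an event of probability $O(1/s)$, no nonempty collection of at most $\delta N$ of the vectors $X(T_i)$ sums to $0$ or to $\bar z$.

Suppose we are outside this event and $\ker M$ contains a generic game. Then $M$ is singular, so its rows satisfy an integer relation whose coefficients have no common factor. Some team row has an odd coefficient. Otherwise the coefficient of $z$ would be odd, and every entry of $z$ would be even.

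Reducing the relation modulo 2 now shows that more than $\delta N$ team rows have odd coefficients. Each of these rows lies in the real span of the other rows of $M$.

Let $M_i$ be $M$ without the row of $T_i$. Let $B_i$ be the event that $\ker M_i$ contains a generic game and every game in $\ker M_i$ vanishes on $T_i$. We have shown that more than $\delta N$ of the events $B_i$ occur.

Since $T_i$ is independent of $M_i$, Lemma 5 gives $\Pr[B_i]\le\rho$. By Markov's inequality, the probability in the proposition is at most $D\rho/(\delta N)+O(1/s)$. ∎

#### Completing the proofs

**Theorem 1 (Sufficiency for Identification).** *Whp $\tau_{\rm id}=\max\{D,\tau_{\rm cov}\}$. For large teams, $\Pr[\tau_{\rm id}\ne D]\le s^{-1/2+o(1)}$.*

*Proof.* For large teams, Propositions 1 and 2 show that every nonzero game in $W_{D-1}$ is generic, except with probability $e^{-cs}+e^{-cN}$. By Proposition 3, $W_D=0$ except with probability $s^{-1/2+o(1)}$. Since $\tau_{\rm id}\ge\max\{D,\tau_{\rm cov}\}$ always holds, both assertions follow.

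For small teams, put $m_1=\max\{D,m_0\}$. We first show that whp $W_{m_1}$ contains no game with $\beta(f)\ge c_0$. After passing to a subsequence, one of two cases holds for all $n$.

- If $m_0\ge2D/c_0$, apply Lemma 1 with $E=V$.
- If $m_0<2D/c_0$, then $p\ge c\log N/N$, and (3) gives $s\to\infty$. Apply Propositions 2 and 3.

Let $m^*=\max\{D,\tau_{\rm cov}\}$, and let $\mathcal U$ be the family of $k$-sets uncovered at time $m_0$. By (2), whp $m^*\ge m_1$. Proposition 1 then shows that whp every $f\in W_{m^*}$ has the form $\sum_{K\in\mathcal U}\omega_Ku_K$.

We have $\mathbb E|\mathcal U|\le Ne^{-pm_0}\le2\log\log n$, so whp $|\mathcal U|\le\log n$. Given such a family, (3) bounds the probability that one of the next $2\log N/p$ teams contains two of its members by
$$\frac{2\log N}p\cdot\log^2n\cdot\frac{ps}{\gamma n}=o(1).$$
By Fact 4, whp $\tau_{\rm cov}\le2\log N/p$. Thus whp each $K\in\mathcal U$ lies in a team $T_i$, with $i\le m^*$, that contains no other member of $\mathcal U$. For $f\in W_{m^*}$ this gives $\omega_K=f(T_i)=0$. Hence $W_{m^*}=0$. ∎

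**Theorem 2 (Necessity for Identification).** *For deterministic $\lambda\ne0$, the probability that $\tau_{\rm cov}<D$ and $T_1,\dots,T_{D-1}$ identify $\lambda$ tends to zero.*

*Proof.* Along any subsequence with $m_0>D-1$, (2) gives $\Pr[\tau_{\rm cov}<D]\to0$. We may therefore assume $m_0=D-1$. As in the previous proof, this forces $s\to\infty$.

Choose a basis of the rational span of the coefficients of $\lambda$. After clearing denominators, we obtain $\lambda=\sum_l\zeta_lz_l$, where the real numbers $\zeta_l$ are linearly independent over $\mathbb Q$ and the $z_l$ are nonzero integer vectors.

The space $W_{D-1}$ is defined by $D-1$ integer equations, so it contains a nonzero game $f$ with rational weights. Suppose $\tau_{\rm cov}<D$. Outside an event of probability $o(1)$, Proposition 1 gives $\beta(f)\ge c_0$, Proposition 2 shows that $f$ is generic, and Proposition 3 with $z=z_1$ gives $z_1\cdot f\ne0$.

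All the numbers $z_l\cdot f$ are rational, so $\lambda(f)\ne0$. The games $0$ and $f$ agree on the data and differ under $\lambda$. ∎

### A.2 Proofs of Corollaries

*Proof of Corollary 1.* Here $D=N$ and $p=\binom sk/N$. A union bound gives $\Pr[\tau_{\rm cov}>N]\le Ne^{-\binom sk}$. With Theorem 1, this proves the exact assertion, and it proves the asymptotic formula for large teams. For small teams the formula follows from Theorem 1 and Fact 4.

For the last assertion, let $q$ be the stated probability. Draw a Poisson number of teams with mean $m=-\binom ns\log(1-q)$. Each $s$-set then appears independently with probability $q$. We have $pm=\log N+x+o(1)$ and $\sqrt m=o(1/p)$. So whp the number of draws is $(\log N+x+o(1))/p$, which exceeds $N$. Theorem 1 and Fact 4 give the limit. ∎

*Proof of Corollary 2.* Apply Theorem 1 to the $j$th batch, with order $j$ and $r=1$, after complementing the teams if $s_j>n/2$. By (1), whp the following holds for every $j$: a game of degree at most $j$ that vanishes on the $j$th batch vanishes on all $s_j$-sets.

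Let $f$ be a CGA of order $k$ that vanishes on all batches. By Fact 3, $f=(|T|-s_k)g$ with $g$ of degree at most $k-1$. The sizes are distinct, so $g$ vanishes on batches $1,\dots,k-1$. Repeating the argument gives $f(T)=\zeta\prod_j(|T|-s_j)$ for a constant $\zeta$. Since $f(\emptyset)=0$ and every $s_j\ge1$, we get $\zeta=0$.

Both assertions about the number of teams follow from Corollary 1, applied to each batch. ∎

*Proof of Corollary 3.* Let $\nu$ be $\mathrm{Bin}(n,q)$ conditioned on lying in $[\log^2n,\,n-\log^2n]$. By Chernoff's bound, the conditioning removes probability at most $2e^{-(\log^2n)/4}=o(1/D)$. The first $D$ teams of the two models can therefore be coupled to agree whp. The largest atom of $\nu$ tends to zero, so $\nu$ is admissible with $\gamma=1/2$. Apply Theorem 1 for large teams. ∎

*Proof of Corollary 4.* Theorem 1 gives the upper bound. If $\tau_{\rm cov}\ge D$, then some $u_K$ vanishes on the first $\tau_{\rm cov}-1$ teams, and $\varphi_i(u_K)=1/k$ for $i\in K$. If $\tau_{\rm cov}<D$, apply Theorem 2 with $\lambda=\varphi_1$. ∎

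### A.3 Proofs of Facts

*Proof of Fact 2.* We use induction on $j$. The claim is clear if the game $f$ is constant on the $t$-subsets of $U$, which includes the case $j=0$.

Otherwise, $f$ differs on two $t$-sets that are related by exchanging one player $a$ for another player $b$. The game $g(R)=f(R\cup\{a\})-f(R\cup\{b\})$ on $U\setminus\{a,b\}$ has degree at most $j-1$ and is nonzero on some $(t-1)$-set. By induction, it is nonzero on at least $\binom{|U|-2j}{t-j}$ such sets $R$. For each of them, $f$ is nonzero on $R\cup\{a\}$ or on $R\cup\{b\}$, and different sets $R$ give different $t$-sets. ∎

*Proof of Fact 3.* For $|S|<j$,
$$(|T|-t)\,u_S=\sum_{a\notin S}u_{S\cup\{a\}}-(t-|S|)\,u_S,$$
and $t-|S|\ne0$. Use this identity to eliminate the weights of orders $0,1,\dots,j-1$ in turn. We obtain $f=(|T|-t)g+f'$, where $g$ has degree at most $j-1$ and $f'$ has weights only on $j$-sets. The game $f'$ vanishes on all $t$-sets, so $f'=0$ by Fact 1. ∎

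*Proof of Fact 4.* Let $m=\lfloor(\log N+x)/p\rfloor$, and fix $\ell$ distinct $k$-sets. By (3) and inclusion–exclusion, one team covers at least one of them with probability $\ell p(1-O(s/n))$. Both $p\log n$ and $(s/n)\log n$ tend to zero. So all $\ell$ sets are uncovered at time $m$ with probability $(1+o(1))(e^{-x}/N)^\ell$, uniformly in the choice of the sets.

The $\ell$th factorial moment of the number of uncovered sets therefore tends to $e^{-x\ell}$. This number converges in distribution to a Poisson variable with mean $e^{-x}$, and so it is zero with probability tending to $\exp(-e^{-x})$. ∎
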